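\documentclass[aps,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}

\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ai}{\alpha_{\mathrm i}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Collapse of the worst-case capacity in a solvable model of deep learning with structured data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Theories of learning from structured data often describe a class of patterns by its overlaps. We ask what the overlaps guarantee in the layered Hebbian network of Domany, Meir, and Kinzel, in the limit of infinite width followed by infinite depth. Each class consists of $K$ binary patterns. Their components follow an arbitrary sign-symmetric joint law, sampled independently for every unit, class, and layer. We prove the layer-wise recurrence equations and show that they decrease a free energy. We then find the smallest identification capacity, in classes per unit, among all ensembles whose pairwise overlaps equal $\rho$, for fixed $\rho\in[0,1)$ and large $K$. For $\rho>1/3$ it converges to an explicit positive constant. At $\rho=1/3$ it is of order $K^{-2}$. For $0<\rho<1/3$ it is $\exp[-\Theta(K\ln K)]$, although at $\rho=0$ it equals $\alpha_0/K$, with $\alpha_0\approx0.269$. The largest capacity tends to $\alpha_0$ for every $\rho>0$, so data sets with identical overlaps can have capacities that differ by a factor superexponential in $K$. For arbitrary overlap matrices, the capacity never exceeds $\alpha_0$, and a fixed mean overlap above $1/3$ bounds it from below uniformly in $K$.
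\end{abstract}

\maketitle

\section{Introduction}

Objects in the same category resemble each other, and a learning system should be able to profit from this. The statistical mechanics of neural networks has made the idea quantitative through ensembles of structured data. These include object manifolds \cite{CLS}, simplexes of points with prescribed mutual overlaps \cite{Borra,RLG}, and images of a low-dimensional latent space \cite{Goldt}. The resemblance is typically specified by overlaps or related geometric quantities, and the rest of the distribution is chosen for convenience. It is then hard to tell whether a conclusion is due to the geometry or to that choice.

The layered network of Domany, Meir, and Kinzel (DMK) \cite{DMK} is simple enough for this question to be settled. Each training pattern is assigned a random representation in every layer, and consecutive layers are coupled by Hebb's rule. With independent patterns, the network carries a signal to arbitrary depth up to a load of $\alpha_0\approx0.269$ patterns per unit \cite{MD,DKM}.

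Baroffio, Rotondo, and Gherardi \cite{BRG} replaced the independent patterns by pairs with overlap $\rho$. Assuming Gaussian crosstalk, they derived recurrence equations and computed numerically the identification capacity, which is the largest load at which a deep layer can stay correlated with the pair presented at the input. They found that weak correlations are harmful. The capacity falls to a minimum at $\rho\approx0.23$ and regains its unstructured value only at $\rho_*\approx0.36$. They interpreted $\rho_*$ as the least amount of structure from which the network benefits.

Larger classes have been studied for particular distributions, mostly noisy copies of a prototype, both in the Hopfield model \cite{Fontanari,Stojnic} and in the layered network \cite{MartinsTheumann}. Layer-wise equations with correlated crosstalk also appear in Ref.~\cite{MetzTheumann}. It is known that the law of the pattern entries matters: in the replica theory of the Hopfield model, Gaussian patterns cannot be retrieved at extensive load \cite{Barra}. We know of no earlier result that covers all distributions with given overlaps.

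In this paper we treat classes of $K$ patterns with an arbitrary sign-symmetric joint law. For pairs, the overlap determines the law. For large $K$ it does not, and we determine how good and how bad the capacity can be. In the worst case, the shallow dip of Ref.~\cite{BRG} deepens into a superexponential collapse, which occupies exactly the interval $0<\rho<1/3$. Above this interval, every ensemble outperforms unstructured data by a factor of order $K$. The main tools are a free energy for the layer-wise dynamics and the construction of an ensemble that amplifies crosstalk on a very long range of scales.

\section{Solvable model of layer-wise processing of general classes}

\subsection{Formulation of the model}

Each layer $l=0,1,\ldots$ has $N$ units $S^l_i=\pm1$. There are $P$ classes of $K$ patterns each. The vector $\xi^l_{i\mu}\in\{\pm1\}^K$ lists the values that the $K$ patterns of class $\mu$ assign to unit $i$ of layer $l$. The network is
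\begin{equation}\label{eq:network}
S^{l+1}_i=\sgn\sum_{j=1}^N W^l_{ij}S^l_j,\qquad
W^l_{ij}=\frac1N\sum_{\mu=1}^P\xi^{l+1}_{i\mu}\cdot\xi^l_{j\mu},
\end{equation}
with $\sgn0=1$. We first let $N\to\infty$ with $P/N\to\alpha>0$, and then let the depth diverge. Limits in $K$ are taken last.

\subsection{Structured disorder}

An \emph{ensemble} is a probability measure $\nu$ on $\{\pm1\}^K$ that is invariant under $x\mapsto-x$. The vectors $\xi^l_{i\mu}$ are independent, with law $\nu$. Angular brackets denote averages over $x\sim\nu$, and a subscript indicates a different measure. The overlap matrix is $C=\av{xx^{\mathsf T}}$. Its positive eigenvalues are $\lambda=\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $\phi_k$. They sum to $K$, and we put $p=\lambda/K$.

For $0\le\rho<1$, let $\mathcal E_K(\rho)$ be the set of ensembles with $C_{ab}=\rho$ for all $a\ne b$. In this case the vector $\one=(1,\ldots,1)$ has eigenvalue $\lambda=\rho K+1-\rho$, and the other eigenvalues equal $1-\rho$. Two members of $\mathcal E_K(\rho)$ will be useful.
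\begin{itemize}
\item In the \emph{prototype ensemble}, $x_a=\zeta\eta_a$, where the signs are independent, $\zeta$ has mean $0$, and each $\eta_a$ has mean $\sqrt\rho$.
\item In the \emph{shared-feature ensemble}, $x=\pm\one$ with probability $\rho$, and otherwise $x$ is drawn uniformly.
\end{itemize}
For $K=2$ both are the ensemble of Ref.~\cite{BRG}, which is the only element of $\mathcal E_2(\rho)$.

\subsection{Order parameters and solution in the thermodynamic limit}

The input is correlated with class $1$ only. Given the disorder, its components are independent, and $S^0_i$ has mean $s(\xi^0_{i1})$ for some function $s:\{\pm1\}^K\to[-1,1]$. For example, $s(x)=x_1$ presents a training pattern. The overlaps with class $\mu$ form the vector
\[
M^l_\mu=\frac1N\sum_iS^l_i\,\xi^l_{i\mu}\in\mathbb R^K .
\]
Put $f(y)=\erf(y/\sqrt2)$ and $\kappa=\sqrt{2/\pi}$, so that $f'(y)=\kappa e^{-y^2/2}$. On order parameters, a prime refers to the next layer.

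\begin{proposition}\label{prop:rec}
For every fixed $l$, $M^l_1\to m^l$ and $\sum_{\mu>1}M^l_\mu M^{l\,\mathsf T}_\mu\to V^l$ in probability. Here $m^0=\av{x\,s(x)}$, $V^0=\alpha C$, and
\begin{equation}\label{eq:rec}
m'=\av{x\,f(x\cdot m/\sigma)},\qquad V'=\alpha C+\chi^2\,CVC,
\end{equation}
where
\[
\sigma^2=\tr(CV),\qquad g=\av{f'(x\cdot m/\sigma)},\qquad \chi=g/\sigma .
\]
\end{proposition}

The proof is in the Appendix. For $K=2$ these are the equations of Ref.~\cite{BRG}, with $\Delta_{\mathrm d}=\tr V$ and $\Delta_{\mathrm c}=2\rho V_{12}$.

By induction $V=\sum_kr_k^2\phi_k\phi_k^{\mathsf T}$, with $r_k'^2=\alpha\lambda_k+\chi^2\lambda_k^2r_k^2$ and $\sigma^2=\sum_k\lambda_kr_k^2$. We therefore regard Eq.~(\ref{eq:rec}) as a continuous map $Q\mapsto Q'$ on
\[
\mathcal Q=\{Q=(m,r):\ m\in\mathbb R^K,\ r_k\ge\sqrt{\alpha\lambda_k}\}.
\]
Everywhere on $\mathcal Q$,
\begin{equation}\label{eq:sigma}
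\sigma^2\ge\alpha\lambda^2,\qquad \sigma'^2\le\alpha\tr C^2+\lambda^2g^2 .
\end{equation}

\subsection{Free energy and identification capacity}\label{sec:free}

Let $Z$ and $Z_k$ be independent standard normal variables. Define $\mathcal F=\Psi-\Phi$, where
\begin{equation}
\Psi=\frac{|m|^2}{2}+\sum_k\int_{\sqrt{\alpha\lambda_k}}^{r_k}\sqrt{y^2-\alpha\lambda_k}\,dy,\qquad
\Phi=\Big\langle\E\Big|x\cdot m+\sum_k\sqrt{\lambda_k}\,r_kZ_k\Big|\Big\rangle .
\end{equation}

\begin{proposition}\label{prop:free}
For every ensemble and every $Q\in\mathcal Q$, $\mathcal F(Q')\le\mathcal F(Q)-\frac12|Q'-Q|^2$.
\end{proposition}

\begin{proof}
Differentiation gives $\nabla_m\Phi=m'$ and $\partial\Phi/\partial r_k=\chi\lambda_kr_k$. The recurrence is therefore $\nabla\Psi(Q')=\nabla\Phi(Q)$. Both $\Phi$ and $\Psi-|Q|^2/2$ are convex, so
\begin{align*}
\Psi(Q)&\ge\Psi(Q')+\nabla\Psi(Q')\cdot(Q-Q')+\tfrac12|Q-Q'|^2,\\
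\Phi(Q')&\ge\Phi(Q)+\nabla\Phi(Q)\cdot(Q'-Q).
\end{align*}
Adding these inequalities proves the claim.
\end{proof}

The last step is the standard argument for convex splittings \cite{MW,YR}. Since $\mathcal F\to\infty$ as $|Q|\to\infty$, every orbit is bounded and all its limit points are fixed points. This proves the absence of cycles and chaotic attractors, which was checked numerically for pairs in Ref.~\cite{BRG}.

At a fixed point, the Jacobian of the map is $(\nabla^2\Psi)^{-1}\nabla^2\Phi$. Its eigenvalues are nonnegative. They are all below $1$ exactly when $\nabla^2\mathcal F$ is positive definite, and one of them exceeds $1$ exactly when $\nabla^2\mathcal F$ has a negative direction. We call a fixed point \emph{stable} if it is a local minimum of $\mathcal F$. Apart from the marginal case, this is the criterion of Ref.~\cite{BRG}. Following that work, the identification capacity is
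\begin{equation}
\ai(\nu)=\sup\{\alpha:\ \text{there is a stable fixed point with }m\ne0\}.
\end{equation}

A \emph{trap} is a nonempty compact subset of $\mathcal Q$ that is mapped into its interior relative to $\mathcal Q$. Every trap contains a stable fixed point. Indeed, a minimizer of $\mathcal F$ on the trap is fixed by Proposition~\ref{prop:free}, and hence lies in the interior.

\subsection{Constraints on the fixed points}

At a fixed point, $r_k^2(1-\chi^2\lambda_k^2)=\alpha\lambda_k$. Thus $\chi\lambda<1$ and
\begin{equation}\label{eq:load}
\frac1\alpha=\sum_k\frac{\lambda_k^2}{\sigma^2-\lambda_k^2g^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:key}
\lambda g<\sigma,\qquad \alpha\le\frac{\sigma^2}{\lambda^2}-g^2 .
\end{equation}
The first inequality says that crosstalk must not be amplified from one layer to the next.

If $m=0$ then $g=\kappa$, and Eq.~(\ref{eq:load}) has exactly one solution $\sigma_0>\kappa\lambda$. There is therefore a unique fixed point $Q_0$ with $m=0$. When no other fixed point exists, $m^l\to0$ for every input.

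We will repeatedly use two elementary facts. For any probability measure, vector $e$, and function $F$,
\begin{equation}\label{eq:CS}
|e\cdot\av{xF}|\le\av{(x\cdot e)^2}^{1/2}\av{F^2}^{1/2}.
\end{equation}
If $\nu\ge q\tilde\nu$ for a probability measure $\tilde\nu$, then Jensen's inequality gives
\begin{equation}\label{eq:soft}
g\ge q\,\kappa\exp\left[-\av{(x\cdot m)^2}_{\tilde\nu}/2\sigma^2\right].
\end{equation}

\section{Results}

\subsection{Best and worst capacity at fixed overlaps}

Define
\[
\alpha_K^-(\rho)=\inf_{\nu\in\mathcal E_K(\rho)}\ai(\nu),\qquad
\alpha_K^+(\rho)=\sup_{\nu\in\mathcal E_K(\rho)}\ai(\nu),
\]
and
\begin{equation}\label{eq:ainf}
\alpha_\infty(\rho)=\sup_{t>0}\left\{\frac{f(t)^2}{t^2}-\big[\rho f'(t)+(1-\rho)\kappa\big]^2\right\}.
\end{equation}
The DMK capacity is $\alpha_0=\alpha_\infty(1)\approx0.269$. Our main result is the following.

\begin{theorem}\label{thm:main}
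Fix $\rho\in[0,1)$.
\begin{enumerate}
\item[(i)] If $\rho>1/3$, then $\alpha_K^-(\rho)\to\alpha_\infty(\rho)>0$ as $K\to\infty$.
\item[(ii)] If $\rho=1/3$, then $\alpha_K^-(\rho)=\Theta(K^{-2})$.
\item[(iii)] If $0<\rho<1/3$, then for all sufficiently large $K$
\[
K^{-42K}\le\alpha_K^-(\rho)\le K^{-K/10}.
\]
\item[(iv)] If $\rho=0$, then $\alpha_K^-=\alpha_K^+=\alpha_0/K$ for every $K$.
\end{enumerate}
Moreover, $\alpha_K^+(\rho)\to\alpha_0$ for every $\rho>0$.
\end{theorem}

The lower bounds in (ii) and (iii) do not require the overlaps to be equal.

\begin{theorem}\label{thm:general}
Let $\nu$ be any ensemble of $K$ patterns.
\begin{enumerate}
\item[(a)] $\ai(\nu)\le\alpha_0$.
\item[(b)] If $p=\lambda/K>1/3$, then $\ai(\nu)\ge(p-1/3)^2/(48\pi)$.
\item[(c)] If $K\ge6$, then $\ai(\nu)\ge K^{-42K}$.
\end{enumerate}
\end{theorem}

Since $p\ge\one^{\mathsf T}C\one/K^2$, part (b) applies whenever the mean overlap between distinct patterns of a class exceeds $1/3$. The shape of the class and the number of its patterns play no role.

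All upper bounds on $\ai$ below exclude every fixed point with $m\ne0$, stable or not. Above those loads, the overlaps with the presented class vanish at large depth for every input.

\subsection{Bounds for arbitrary overlaps}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
At a fixed point with $m\ne0$, put $v=m/\sigma$, $y=x\cdot v$, and $t^2=\av{y^2}\le\lambda|v|^2$. Then $\sigma|v|^2=\av{yf(y)}$, so $t>0$. As a function of $y^2$, $yf(y)$ is concave, because its derivative $[f(y)/y+f'(y)]/2$ decreases. As a function of $y^2$, $f'(y)$ is convex. Jensen's inequality gives $\sigma/\lambda\le f(t)/t$ and $g\ge f'(t)$. Hence
\begin{equation}\label{eq:A0}
\frac{\sigma^2}{\lambda^2}-g^2\le A_0(t):=\frac{f(t)^2}{t^2}-f'(t)^2\le\alpha_0 ,
\end{equation}
and Eq.~(\ref{eq:key}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Let $\epsilon=p-1/3$ and $\alpha<\epsilon^2/(48\pi)$. We find a point where $\mathcal F$ is smaller than at $Q_0=(0,r)$. A global minimizer of $\mathcal F$ is then a stable fixed point with $m\ne0$.

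At $Q_0$ we have $r_k\le r_1$, so $Kr_1^2\ge\sigma_0^2>\kappa^2\lambda^2$. Put $y=\epsilon/2\le1/3$ and $h^2=y\sigma_0^2/K\le yr_1^2$. We convert part of the crosstalk into signal by taking
\[
\tilde m=h\phi_1,\qquad \tilde r_1^2=r_1^2-h^2,\qquad \tilde r_k=r_k\quad(k>1).
\]
This point lies in $\mathcal Q$, since $\tilde r_1^2\ge\frac23\kappa^2p\lambda>\alpha\lambda$. The increase of $\Psi$ is
\begin{equation}\label{eq:dPsi}
\int_{\tilde r_1}^{r_1}\left(z-\sqrt{z^2-\alpha\lambda}\right)dz\le\alpha\lambda\ln\frac{r_1}{\tilde r_1}\le\alpha\lambda y .
\end{equation}

The variable $\psi=x\cdot\phi_1/\sqrt K$ satisfies $|\psi|\le1$, so $\av{\psi^4}\le\av{\psi^2}=p$. The value of $\Phi$ changes from $\kappa\sigma_0$ to
\[
\tilde\Phi=\sigma_0\av{\E\big|\sqrt y\,\psi+\sqrt{1-py}\,Z\big|}.
\]
The function $z\mapsto\E|z+Z|$ has second derivative $f'(z)\ge\kappa(1-z^2/2)$, so it is at least $\kappa(1+z^2/2-z^4/24)$. Therefore
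\[
\frac{\tilde\Phi}{\kappa\sigma_0}\ge\frac{1-py/2}{\sqrt{1-py}}-\frac{py^2}{24(1-py)^{3/2}}
\ge1+\frac{py^2}{24}\left[3p-(1-y)^{-3/2}\right].
\]
The second step uses that $(1-\beta/2)/\sqrt{1-\beta}=1+\beta^2/8+\cdots$ has nonnegative Taylor coefficients. For $y\le1/3$ we have $(1-y)^{-3/2}\le1+3y$, so the square bracket is at least $3\epsilon/2$. Thus $\Phi$ increases by at least
\[
\frac{\kappa\sigma_0\,y\,\epsilon^2}{96}\ge\frac{\lambda y\,\epsilon^2}{48\pi},
\]
which exceeds the bound in Eq.~(\ref{eq:dPsi}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(c)]
Let $m^*$ maximize $\av{|x\cdot m|}-|m|^2/2$. A coordinate vector gives the value $1/2$, so $\|m^*\|_\infty\ge1/(2K)$. Compare $m^*$ with the two points obtained by adding $\pm2\theta$ to its first coordinate. Summing the two inequalities gives $\av{2(2\theta-|x\cdot m^*|)_+}\le4\theta^2$. Hence
\begin{equation}\label{eq:smallball}
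\nu(|x\cdot m^*|\le\theta)\le2\theta\qquad\text{for all }\theta>0.
\end{equation}
In particular, $x\cdot m^*\ne0$ on the support of $\nu$, and stationarity gives $m^*=\av{x\sgn(x\cdot m^*)}$.

Next we find a gap among the values of $|x\cdot m^*|$. The counting argument is a version of a lemma of Goemans \cite{Radzik}. Let $R=K^5$. Suppose that for each $k=1,\ldots,2K$ there is a sign vector $y_k$ with $y_k\cdot m^*\in(R^{-2k-1},R^{-2k}]$. These numbers decrease by a factor of at least $R$ at each step. Therefore the $R^{2K}$ vectors $\sum_kc_ky_k$, with $c_k\in\{0,\ldots,R-1\}$, have distinct scalar products with $m^*$. Each of their coordinates takes at most $4KR$ values. This gives $R^{2K}\le(4KR)^K$, which is false. Consequently, for some $\theta\in[R^{-4K-1},R^{-3}]$, no value of $|x\cdot m^*|$ lies in $(\theta,K^5\theta]$.

Let $\alpha\le\theta^2$, and consider
\[
\mathcal R=\{Q\in\mathcal Q:\ \|m-m^*\|_\infty\le K\theta,\ \sigma\le K^2\theta\}.
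\]
This set is compact and excludes $m=0$. It contains the initial condition given by $s(x)=\sgn(x\cdot m^*)$, because $\tr C^2\le K^2$.

If $Q\in\mathcal R$ and $|x\cdot m^*|>K^5\theta$, then $x\cdot m/\sigma$ has the sign of $x\cdot m^*$ and modulus at least $K^3-1$. At such an argument, both $1-|f|$ and $f'$ are at most $e^{-(K^3-1)^2/2}\le\theta$. The remaining $x$ have mass at most $2\theta$, by Eq.~(\ref{eq:smallball}). Hence $\|m'-m^*\|_\infty\le5\theta$ and $g\le3\theta$. Equation~(\ref{eq:sigma}) then gives $\sigma'^2\le10K^2\theta^2$. Thus $\mathcal R$ is a trap, and $\ai\ge\theta^2\ge K^{-40K-10}\ge K^{-42K}$.
\end{proof}

\subsection{Uncorrelated patterns}

We prove Theorem~\ref{thm:main}(iv). When $C$ is the identity, Eq.~(\ref{eq:load}) reads $\alpha K=\sigma^2-g^2$. By Eq.~(\ref{eq:A0}), a fixed point with $m\ne0$ requires $\alpha K\le\alpha_0$.

For the converse, the map depends on $Q$ only through $v=m/\sigma$ and $z_k=r_k^2/\sigma^2$, which obey
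\[
v'=\frac{\av{xf(x\cdot v)}}{\sqrt{\alpha K+g^2}},\qquad z_k'=\frac{\alpha+g^2z_k}{\alpha K+g^2}.
\]
The axis $v=(t,0,\ldots,0)$ is invariant. On it, $t'=G(t):=f(t)/\sqrt{\alpha K+f'(t)^2}$, and
\[
t^2/G(t)^2=1+t^2[\alpha K-A_0(t)]/f(t)^2 .
\]
The function $A_0$ is analytic and vanishes at infinity. For all but countably many $\alpha<\alpha_0/K$, the largest root of $A_0(t)=\alpha K$ therefore has $dA_0/dt<0$. This root is a fixed point with $0<dG/dt<1$. The other nonzero eigenvalues of the Jacobian are $\chi$, for the transverse components of $v$, and $\chi^2$, for the $z_k$. Since $\chi<1$, the fixed point is stable. \qed

\subsection{Capacity of large classes}

From now on $\rho\in(0,1)$ is fixed. The letter $c$ denotes positive constants that may change from line to line. These constants, and those implicit in $O(\cdot)$, may depend on $\rho$ but not on $K$.

For $\nu\in\mathcal E_K(\rho)$, let $\psi=x\cdot\one/K$ be the class mean at a unit. It satisfies $|\psi|\le1$ and $\av{\psi^2}=p=\rho+O(1/K)$. Define
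\begin{equation}
A_\nu(t)=\left(\frac{\av{\psi f(t\psi)}}{pt}\right)^2-\av{f'(t\psi)}^2 .
\end{equation}
Then $A_\nu(t)\to0$ as $t\to0$. The bounds $|f(y)|\le\min(\kappa|y|,1)$ give
\begin{equation}\label{eq:Abounds}
A_\nu(t)\le\min\{\kappa^2,\ t^2,\ 1/(pt^2)\}.
\end{equation}

\begin{proposition}\label{prop:large}
As $K\to\infty$, $\ai(\nu)-\sup_{t>0}A_\nu(t)\to0$, uniformly over $\nu\in\mathcal E_K(\rho)$.
\end{proposition}

\begin{proof}
Fix $\epsilon>0$ and consider loads $\alpha\ge\epsilon$. In this proof, constants may also depend on $\epsilon$. By Eq.~(\ref{eq:sigma}), $\sigma\ge cK$. Let $\perp$ denote projection orthogonal to $\one$, and write $m/\sigma=t\one/K+v_\perp$. Then
\[
x\cdot m/\sigma=t\psi+x\cdot v_\perp,\qquad \av{(x\cdot v_\perp)^2}\le|v_\perp|^2 .
\]

At a fixed point, Eq.~(\ref{eq:CS}) gives $\sigma|v_\perp|\le\min(1,|t|+|v_\perp|)$. Thus $|v_\perp|=O(\min(1,|t|)/K)$. If $m\ne0$ we may therefore assume $t>0$, and
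\[
t\sigma/K=\av{\psi f(t\psi)}+O(t/K),\qquad g=\av{f'(t\psi)}+O(1/K).
\]
Equation~(\ref{eq:key}) yields $\alpha\le A_\nu(t)+O(1/K)$.

Conversely, suppose that $\epsilon\le\alpha\le A_\nu(t_*)-\epsilon$. By Eq.~(\ref{eq:Abounds}), $t_*$ is bounded away from $0$ and $\infty$. Consider the compact set
\begin{equation}\label{eq:trap}
\mathcal R=\{Q\in\mathcal Q:\ |m_\perp|\le2,\ t_*\sigma\le m\cdot\one\le2K\}.
\end{equation}
On this set $t\ge t_*$ and $|v_\perp|=O(1/K)$. The image of any of its points satisfies $|m'_\perp|\le1$ and $m'\cdot\one\le K$. By monotonicity in $t$ and Eq.~(\ref{eq:sigma}), it also satisfies
\[
\frac{m'\cdot\one}{\lambda t_*}\ge\frac{\av{\psi f(t_*\psi)}}{pt_*}-O(1/K),\qquad
\frac{\sigma'^2}{\lambda^2}\le\alpha+\av{f'(t_*\psi)}^2+O(1/K).
\]
For large $K$ these inequalities give $m'\cdot\one>t_*\sigma'$. The initial condition given by the majority vote $s=\sgn\psi$ obeys the same bounds, so it belongs to $\mathcal R$. Hence $\mathcal R$ is a trap that excludes $m=0$. Since $\epsilon$ is arbitrary, the proposition follows.
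\end{proof}

We can now prove Theorem~\ref{thm:main}(i). Since $|\psi|\le1$, concavity of $f$ on $[0,\infty)$ and convexity of the exponential give
\[
\psi f(t\psi)\ge\psi^2f(t),\qquad f'(t\psi)\le\psi^2f'(t)+(1-\psi^2)\kappa .
\]
Thus $A_\nu(t)$ is at least the expression in braces in Eq.~(\ref{eq:ainf}), up to $O(1/K)$. In the shared-feature ensemble, $\psi^2$ converges in law to a variable that equals $1$ with probability $\rho$ and $0$ otherwise. The bound is then attained in the limit, uniformly for bounded $t$, and large $t$ are controlled by Eq.~(\ref{eq:Abounds}). Therefore $\alpha_K^-(\rho)\to\alpha_\infty(\rho)$.

To see when the limit is positive, put $z=1-e^{-t^2/2}$. The binomial series gives
\begin{equation}\label{eq:series}
\frac{f(t)}{\kappa t}=\int_0^1(1-z)^{y^2}dy=1-\frac z3-\frac{z^2}{15}-\cdots,
\end{equation}
where all further coefficients are negative. On the other hand, $\rho f'(t)+(1-\rho)\kappa=\kappa(1-\rho z)$. Hence $\alpha_\infty(\rho)>0$ exactly when $\rho>1/3$, which proves (i). Maximizing over small $z$ also gives
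\[
\alpha_\infty(\rho)\sim\frac{15}{\pi}\left(\rho-\frac13\right)^2\qquad\text{as }\rho\downarrow\frac13 .
\]

In the prototype ensemble, $|\psi|\to\sqrt\rho$ in probability, so $A_\nu(t)\to A_0(t\sqrt\rho)$. Together with Theorem~\ref{thm:general}(a), this proves $\alpha_K^+(\rho)\to\alpha_0$. \qed

The guarantee in (i) applies to the training patterns themselves. Fix $\alpha<\alpha_\infty(\rho)$, and choose $t_*$ at which the expression in Eq.~(\ref{eq:ainf}) exceeds $\alpha$. Then $t_*<\alpha^{-1/2}$. A training pattern has $m^0\cdot\one/\sigma=\alpha^{-1/2}+O(1/K)$. For large $K$ it therefore starts in the trap (\ref{eq:trap}), and its class is identified at every depth, whatever the ensemble.

\subsection{The critical overlap}

Proposition~\ref{prop:large} shows that the worst-case capacity vanishes for $\rho\le1/3$, but it gives no rate. We first examine fixed points with $\sigma\ge2$.

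Let $K_0$ be the largest even integer not exceeding $K$. Let $u$ be the indicator vector of the first $K_0$ coordinates, and put $T=x\cdot u$. Let $\omega$ be the uniform measure on $\{x:T\equiv2\bmod4\}$. This condition fixes the product $x_1\cdots x_{K_0}$, and every other nonconstant multilinear monomial has mean zero under $\omega$. Stirling's formula gives
\begin{equation}\label{eq:stirling}
\omega(|T|\le y)\ge c\min(1,y/\sqrt K)\quad(y\ge2),\qquad \av{1/|T|}_\omega\to0 .
\end{equation}

Let $\nu_{\mathrm b}$ be any probability measure under which the first $K_0$ coordinates have the same joint law as under $\omega$. Given $T$, these coordinates are exchangeable, and $\av{x_ax_b\,|\,T}_{\mathrm b}\ge-1/(K_0-1)$. There is at most one further coordinate. It follows that
\begin{equation}\label{eq:slice}
\av{(x\cdot w)^2\,\big|\,T}_{\mathrm b}\le3|w|^2\qquad\text{for all }w\perp u .
\end{equation}
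Finally, let $\nu_{\mathrm a}$ be the uniform measure on $\{\pm\one\}$.

\begin{lemma}\label{lem:high}
Let $0<\rho\le1/3$ and let $K$ be large. Suppose that $\nu=\rho\nu_{\mathrm a}+(1-\rho)\hat\nu$ belongs to $\mathcal E_K(\rho)$, where $\hat\nu\ge\nu_{\mathrm b}/2$ for some $\nu_{\mathrm b}$ as above. A fixed point with $m\ne0$ and $\sigma\ge2$ can exist only if $\rho=1/3$ and $\alpha=O(K^{-2})$.
\end{lemma}

\begin{proof}
Put $v=m/\sigma$ and $t=v\cdot\one$. By symmetry we may assume $t\ge0$. The fixed-point equation is
\begin{equation}\label{eq:split}
m=\rho f(t)\one+(1-\rho)\av{xf(x\cdot v)}_{\hat\nu}.
\end{equation}
The overlap matrix of $\hat\nu$ is the identity. By Eq.~(\ref{eq:CS}), the last average has norm at most $\min(1,\kappa|v|)$. Hence we can write $m=\bar mu+w$, with $w\perp u$, $|\bar m|\le1$, and $|w|\le2$.

Under $\nu_{\mathrm b}$ conditioned on $|T|\le\sigma$, the mean square of $x\cdot m$ is $O(\sigma^2)$, by Eq.~(\ref{eq:slice}). Equations~(\ref{eq:soft}) and (\ref{eq:stirling}) give $g\ge c\min(1,\sigma/\sqrt K)$. For large $K$, the condition $\lambda g<\sigma$ then forces $\sigma\ge cK$. In particular $t=O(1)$, so $t^2=O(z)$ for $z=1-e^{-t^2/2}$.

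Taking norms in Eq.~(\ref{eq:split}) gives
\[
[\sigma-(1-\rho)\kappa]\,|v|\le\rho\sqrt K f(t).
\]
This shows that $t>0$ and $|v|^2=O(z/K)$. Since $t\le\sqrt K|v|$, it also shows that $\sigma\le\rho Kf(t)/t+(1-\rho)\kappa$. Using Eq.~(\ref{eq:series}), we obtain
\[
\frac{\sigma}{\kappa\lambda}\le1-\frac z3-\frac{z^2}{15}+O(z/K),\qquad
\frac g\kappa\ge1-\rho z-\frac{|v|^2}2\ge1-\rho z-O(z/K).
\]
Therefore
\[
0<\frac\sigma\lambda-g\le\kappa\left[\left(\rho-\frac13+O(1/K)\right)z-\frac{z^2}{15}\right].
\]
For $\rho<1/3$ and large $K$ this is impossible. For $\rho=1/3$ the right-hand side is at most $O(K^{-2})$. Since $\sigma/\lambda+g\le2\kappa$, Eq.~(\ref{eq:key}) then gives $\alpha=O(K^{-2})$.
\end{proof}

The shared-feature ensemble satisfies the hypothesis with $\nu_{\mathrm b}=\omega$. Its fixed points with $\sigma<2$ have $\alpha\le4/\lambda^2$. Its capacity is therefore $O(K^{-2})$ for every $0<\rho\le1/3$. At $\rho=1/3$ we have $p-1/3=2/(3K)$, so Theorem~\ref{thm:general}(b) gives $\alpha_K^-\ge1/(108\pi K^2)$. This proves Theorem~\ref{thm:main}(ii). \qed

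\subsection{An ensemble with a ladder of scales}\label{sec:ladder}

It remains to prove the upper bound in Theorem~\ref{thm:main}(iii). By Eqs.~(\ref{eq:key}) and (\ref{eq:soft}), there can be no fixed point at which a fraction of the units much larger than $\sigma/K$ receives a signal $x\cdot m=O(\sigma)$. We build a sequence of groups of units, or \emph{rungs}, of geometrically decreasing mass. Each rung receives its signal from the preceding one. For every $\sigma$ in a very long range, some rung then has a weak signal and too large a mass. The construction must enforce this at every fixed point with $m\ne0$, while keeping all overlaps exactly equal to $\rho$.

Fix $0<\rho<1/3$ and let $K$ be large. Divide the first $4n$ coordinates into $n=\lfloor K/4\rfloor$ blocks of four. On block $i$ define
\[
u_i=(1,1,1,1),\qquad d_i=(1,1,-1,-1),\qquad e_i=(1,-1,1,-1),
\]
and extend these vectors by zero. If $K_0=4n+2$, the next two coordinates form a short block, on which $e_{n+1}=(1,-1)$. If $K$ is odd, let $e_0$ be the unit vector of the last coordinate. Sums over $e_i$ include $e_0$ and $e_{n+1}$ when they exist. All the vectors $u_i,d_i,e_i$ are mutually orthogonal, and $d_i\cdot u=e_i\cdot u=0$. Let $\zeta$ and $\eta_i$ be independent uniform signs, and set
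\[
\delta=K^{-1/5},\qquad q_j=\delta^{\,j+3}\quad(0\le j\le n-1).
\]

\emph{Rungs.} For $1\le j\le n-1$, let $\nu_j$ be the law of
\[
x=\zeta(d_j+d_{j+1})+\sum_{i\ne j,j+1}\eta_ie_i .
\]
On every rung $T=0$.

\emph{Seed.} Let $\nu_0$ be the law of
\[
x=-\eta_{n-2}\eta_{n-1}\eta_n\,d_1+\sum_{i=n-2}^n\eta_iu_i+\sum_{i\ne1,n-2,n-1,n}\eta_ie_i .
\]
Here $T=4(\eta_{n-2}+\eta_{n-1}+\eta_n)\ne0$. The majority of three signs is half their sum minus half their product, so
\begin{equation}\label{eq:seed}
\av{x\sgn T}_0=\tfrac12(d_1+u_{n-2}+u_{n-1}+u_n).
\end{equation}
The component along $d_1$ will drive the first rung.

\emph{Compensator.} Let $D$ be the off-diagonal part of $\sum_{j=0}^{n-1}q_j\av{xx^{\mathsf T}}_j$. Its entries have modulus at most $2q_0$. They vanish unless both indices lie in the same block or in adjacent blocks, so the graph of nonzero entries has degree at most $11$. Greedy coloring divides its edges into $21$ matchings. Halving these gives $42$ matchings $\mathcal M$, possibly empty, of at most $K_0/4+1$ edges each. Consider the nonnegative measure
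\[
2q_0\sum_{\mathcal M}\ \prod_{\{a,b\}\in\mathcal M}\left(1-\frac{D_{ab}}{2q_0}x_ax_b\right)\omega .
\]
Its density has degree less than $K_0-2$. Expanding the products therefore shows that its mass is $84q_0$ and that its off-diagonal second moments are $-D_{ab}$.

Let $\mathcal G$ be the group generated by the permutations $(12)(34)$ and $(13)(24)$, each applied simultaneously to all blocks of four, and by the swap within the short block. Its elements fix each $u_i$, multiply all the $d_i$ by a common sign, and multiply each $e_i$ by a sign. They therefore preserve $D$. Let $\nu_{\mathrm c}$ be the average of the measure above over $\mathcal G$. It has the same mass and second moments. By invariance, $\int x\sgn T\,d\nu_{\mathrm c}$ is constant on each block. For odd $K$ its last coordinate vanishes, because the density does not involve $x_K$.

\emph{Bulk.} Put $q_{\mathrm b}=1-\rho-84q_0-\sum_jq_j$, which tends to $1-\rho$. For even $K$ take $\nu_{\mathrm b}=\omega$. For odd $K$ take $\nu_{\mathrm b}=[1-x_K\gamma(T)]\,\omega$, where $\gamma$ is an odd function such that
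\begin{equation}\label{eq:gamma}
|\gamma|\le1,\qquad \av{T\gamma(T)}_\omega=0,\qquad \av{\gamma(T)\sgn T}_\omega=\rho/q_{\mathrm b}.
\end{equation}
To construct it, let $\gamma_0=\sgn T$ for $|T|<T_0$ and $\gamma_0=-\sgn T$ for $|T|>T_0$. Choose $T_0$ and $\gamma_0(T_0)=-\gamma_0(-T_0)\in[-1,1]$ so that $\av{T\gamma_0}_\omega=0$. By the central limit theorem, $T_0/\sqrt K\to\sqrt{2\ln2}$, and
\[
\av{\gamma_0\sgn T}_\omega\to2\erf\big(\sqrt{\ln2}\big)-1=0.52\ldots
\]
Since $\rho/q_{\mathrm b}<1/2$ for large $K$, a multiple of $\gamma_0$ satisfies Eq.~(\ref{eq:gamma}). For both parities of $K$, the overlap matrix of $\nu_{\mathrm b}$ is the identity.

The \emph{ladder ensemble} is
\begin{equation}\label{eq:ladder}
\nu=\rho\,\nu_{\mathrm a}+q_{\mathrm b}\nu_{\mathrm b}+\nu_{\mathrm c}+\sum_{j=0}^{n-1}q_j\nu_j .
\end{equation}
It is sign symmetric, belongs to $\mathcal E_K(\rho)$, and satisfies the hypothesis of Lemma~\ref{lem:high}. Outside the rungs, $|T|\ge2$. Put $m^\circ=\int_{T\ne0}x\sgn T\,d\nu$. Equations~(\ref{eq:seed}) and (\ref{eq:gamma}), together with the symmetries of $\nu_{\mathrm b}$ and $\nu_{\mathrm c}$, give
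\begin{equation}\label{eq:mcirc}
m^\circ\cdot e_i=0\ \text{ for all }i,\qquad m^\circ\cdot d_1=2q_0,\qquad m^\circ\cdot d_i=0\ \text{ for }i\ge2 .
\end{equation}

\subsection{Collapse of the capacity}

\begin{proposition}\label{prop:collapse}
For $0<\rho<1/3$ and large $K$, every fixed point of the ladder ensemble with $m\ne0$ has $\sigma<q_{n-2}$.
\end{proposition}

Since $q_{n-2}=K^{-(n+1)/5}\le K^{-K/20}$, Eq.~(\ref{eq:key}) then gives $\ai\le K^{-K/10}$. Together with Theorem~\ref{thm:general}(c), this proves Theorem~\ref{thm:main}(iii).

\begin{proof}
Take a fixed point with $m\ne0$ and $t=m\cdot\one/\sigma\ge0$. By Lemma~\ref{lem:high}, $\sigma<2$. Write $m=\bar mu+w$ with $w\perp u$.

\emph{Step 1: $m$ is nearly parallel to $u$.} We have $\lambda\rho f'(t)\le\lambda g<2$, so $f(t)=1-o(1)$. Equation~(\ref{eq:split}) then gives $\bar m=\rho+o(1)$ and $t\ge cK/\sigma$.

We project the fixed-point equation orthogonally to $u$ and estimate the contribution of each part of Eq.~(\ref{eq:ladder}). The measure $\nu_{\mathrm c}+\sum_jq_j\nu_j$ has mass $O(q_0)$, and its second-moment matrix is that mass times the identity. By Eq.~(\ref{eq:CS}), it contributes a vector of norm $O(q_0)$.

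For the bulk we use
\[
|f((H+y)/\sigma)-f(H/\sigma)|\le4|y|/|H|,
\]
which holds for every $\sigma>0$. It is trivial for $|y|>|H|/2$, and otherwise follows from the mean value theorem and $\sup_zzf'(z)<1$. Replace $f(x\cdot m/\sigma)$ by $f(\bar mT/\sigma)$. By Eqs.~(\ref{eq:slice}) and (\ref{eq:stirling}), the resulting error along any unit vector $e\perp u$ is at most
\[
\av{\frac{4\,|x\cdot e|\,|x\cdot w|}{\bar m|T|}}_{\mathrm b}\le\frac{12|w|}{\bar m}\av{\frac1{|T|}}_\omega=o(1)\,|w| .
\]
After this replacement, the projected contribution of $\rho\nu_{\mathrm a}+q_{\mathrm b}\nu_{\mathrm b}$ vanishes for even $K$, by exchangeability. For odd $K$ it equals
\[
\left[\rho f(t)-q_{\mathrm b}\av{\gamma(T)f(\bar mT/\sigma)}_\omega\right]e_0 .
\]
By Eq.~(\ref{eq:gamma}) and the bound $1-f(y)\le e^{-y^2/2}$ for $y\ge0$, this has norm $O(e^{-c/\sigma^2})=O(\sigma^2)$. Altogether,
\begin{equation}\label{eq:w}
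|w|=O(q_0+\sigma^2).
\end{equation}

\emph{Step 2: all units outside the rungs are saturated.} On the first rung, $x\cdot m=x\cdot w$ has mean square at most $8|w|^2$. If $q_0\le\sigma<2$, this is $O(\sigma^2)$ by Eq.~(\ref{eq:w}). Equation~(\ref{eq:soft}) then gives $\lambda g\ge cKq_1=cK^{1/5}>\sigma$, which contradicts Eq.~(\ref{eq:key}).

Hence $\sigma<q_0=K^{-3/5}$ and $|w|=O(q_0)$. For every $x$ we now have $|x\cdot w|\le\sqrt K|w|=o(1)$. Therefore $(x\cdot m)\sgn T\ge\rho$ whenever $T\ne0$, and
\begin{equation}\label{eq:reduced}
m=m^\circ+\sum_{j=1}^{n-1}q_j\av{xf(x\cdot m/\sigma)}_j+\Xi,\qquad |\Xi|\le\sqrt Ke^{-\rho^2/2\sigma^2}\le\sigma^2 .
\end{equation}

\emph{Step 3: each heavy rung polarizes the next.} Suppose, for a contradiction, that $\sigma\ge q_{n-2}$. On rung $j$,
\[
x\cdot m=\zeta H_j+Y_j,\qquad H_j=m\cdot(d_j+d_{j+1}),\qquad Y_j=\sum_{i\ne j,j+1}\eta_i\,m\cdot e_i .
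\]
Define the polarization $s_j=\av{\zeta f(x\cdot m/\sigma)}_j$, with the conventions $s_0=1/2$ and $q_n=s_n=0$. Equations~(\ref{eq:mcirc}) and (\ref{eq:reduced}) give
\begin{equation}\label{eq:H}
H_j=4q_{j-1}s_{j-1}+8q_js_j+4q_{j+1}s_{j+1}+O(\sigma^2).
\end{equation}
Put $B^2=\sum_i(m\cdot e_i)^2$ and $\tau^2=\sigma^2+B^2$. Let $k\ge1$ be the first index with $q_{k-1}\le2\tau$. By our supposition, $k\le n-1$.

We claim that, for $1\le j<k$,
\begin{equation}\label{eq:polar}
1-s_j\le2e^{-q_{j-1}^2/2\tau^2}\le2e^{-2}<\tfrac12 .
\end{equation}
Assume inductively that $s_{j-1}\ge1/2$. Since $\sigma<q_{j-1}\le q_0$, Eq.~(\ref{eq:H}) gives $H_j\ge(2-o(1))q_{j-1}\ge q_{j-1}$, uniformly in $j$. By the definition of $f$,
\[
1-s_j=2\,\mathrm{Prob}(\sigma Z+\zeta Y_j<-H_j).
\]
The variable $\sigma Z+\zeta Y_j$ is sub-Gaussian with variance parameter at most $\tau^2$. Its tail bound proves Eq.~(\ref{eq:polar}).

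\emph{Step 4: the signal cannot escape along the $e_i$.} By Eq.~(\ref{eq:mcirc}), only the rungs and $\Xi$ contribute to the vector $(m\cdot e_i)_i$. Rung $j$ contributes the components $q_j|e_i|^2\av{\eta_if}_j$ for $i\ne j,j+1$, where $f$ stands for $f(x\cdot m/\sigma)$. By Bessel's inequality, this contribution has norm at most $4q_j$. For $j<k$ we get a better bound by replacing $f$ with $f-\zeta$, which does not change the averages. Since $\av{(f-\zeta)^2}_j\le2(1-s_j)$, the norm is then at most
\[
8q_je^{-q_{j-1}^2/4\tau^2}\le\frac{32\,\delta\,\tau^2}{q_{j-1}} .
\]
We now sum two geometric series, using $q_{j-1}>2\tau$ for $j<k$ and $q_k\le2\delta\tau$:
\[
B\le\sum_{1\le j<k}\frac{32\,\delta\,\tau^2}{q_{j-1}}+4\sum_{j\ge k}q_j+2\sigma^2\le48\,\delta\,\tau+2\sigma^2 .
\]
Since $\tau\le\sigma+B$, it follows that $\tau\le2\sigma$ for large $K$.

\emph{Step 5: rung $k$ amplifies the crosstalk.} We have $q_{k-1}\le4\sigma$, so Eq.~(\ref{eq:H}) gives $H_k=O(\sigma)$. The mean square of $x\cdot m$ on rung $k$ is at most $H_k^2+B^2=O(\sigma^2)$. By Eq.~(\ref{eq:soft}), $g\ge cq_k$.

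If $k\ge2$, then $q_k=\delta^2q_{k-2}>\delta^2\sigma$ by the choice of $k$. If $k=1$, then $q_1=\delta q_0>\delta^2\sigma$ by Step 2. In both cases
\[
\lambda g/\sigma\ge cK\delta^2=cK^{3/5}>1,
\]
which contradicts Eq.~(\ref{eq:key}).
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} determines how much overlap is needed to ensure that structure helps. Let $\rho_*(K)$ be the smallest overlap above which every ensemble in $\mathcal E_K(\rho)$ has a larger capacity than $K$ independent patterns per class. For $K=2$ this is the value $\rho_*\approx0.36$ found numerically in Ref.~\cite{BRG}. Theorems~\ref{thm:main} and \ref{thm:general}(b) give
\[
\lim_{K\to\infty}\rho_*(K)=\frac13 .
\]
The threshold has a simple origin. To linear order, a layer amplifies signal and crosstalk by the same factor $\chi\lambda$. A weak signal gains on the crosstalk when the class mean has a smaller fourth moment than a Gaussian, that is, when $\av{\psi^4}<3\av{\psi^2}^2$. Kurtosis plays a similar role in fixed-point algorithms for independent component analysis \cite{HO}. For large classes, the constraint $|\psi|\le1$ enforces this inequality exactly when $\rho>1/3$.

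For $0<\rho<1/3$, the overlaps say very little. The prototype, shared-feature, and ladder ensembles have the same overlap matrix. Their capacities are $\alpha_0-o(1)$, $O(K^{-2})$, and $\exp[-\Theta(K\ln K)]$, respectively. No radius, dimension, or other function of the overlap matrix can therefore predict the capacity of this network.

Our statements concern the limit in which the width diverges before the depth and the class size. The lowest rungs of the ladder are populated only at very large widths. The constants $1/10$ and $42$ in Theorem~\ref{thm:main}(iii) have not been optimized, and we do not know whether $\ln\alpha_K^-/(K\ln K)$ converges. We have also used the same ensemble in every layer. If the ensemble may depend on the layer, as proposed in Ref.~\cite{BRG}, one can ask how much of the lost capacity is recovered by choosing the hidden representations while the law of the data stays fixed.

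\appendix*
\section{Derivation of the recurrence equations}

We prove Proposition~\ref{prop:rec} by induction on $l$, together with the statement that $\max_{\mu>1}|M^l_\mu|\to0$ in probability. Throughout, $K$ and $\nu$ are fixed.

By Eq.~(\ref{eq:network}), the field on unit $i$ of layer $l+1$ is $\sum_\mu\xi^{l+1}_{i\mu}\cdot M^l_\mu$. Given $M^l=M$, the array $(M'_\mu)$ is therefore the mean of $N$ independent copies of $(Sx_\mu)$. Here the vectors $x_1,\ldots,x_P$ are independent with law $\nu$, and
\[
S=\sgn h,\qquad h=\sum_\mu x_\mu\cdot M_\mu .
\]
The input overlaps have the same form, with a sign $S$ whose conditional mean is $s(x_1)$. Put $b_\mu=\E[Sx_\mu]$.

\emph{Fluctuations.} Hoeffding's inequality and a union bound give $\max_\mu|M'_\mu-b_\mu|\to0$ in probability. Fix a unit vector $e\in\mathbb R^K$, and put $a=e^{\mathsf T}Ce$ and $Y=(S\,e\cdot x_\mu)_{\mu>1}$. Since $S^2=1$, we have $\E[YY^{\mathsf T}]=aI$. The mean of $Y$ is $\beta=(e\cdot b_\mu)_{\mu>1}$, and its covariance is $\Gamma=aI-\beta\beta^{\mathsf T}$. In particular $|\beta|^2\le a$. Also, $|Y|^2\le KP$.

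Let $\bar Y$ be the mean of $N$ independent copies of $Y-\beta$. Then
\[
\E(\beta\cdot\bar Y)^2\le\frac{a^2}N,\qquad
\E|\bar Y|^2=\frac{\tr\Gamma}N\to\alpha a,\qquad
\mathrm{Var}\,|\bar Y|^2\le\frac{\E|Y-\beta|^4}{N^3}+\frac{2\tr\Gamma^2}{N^2}=O(1/N).
\]
Thus $|\beta+\bar Y|^2-|\beta|^2\to\alpha a$ in probability. By polarization in $e$,
\begin{equation}\label{eq:fluct}
\sum_{\mu>1}M'_\mu M'^{\,\mathsf T}_\mu-\sum_{\mu>1}b_\mu b_\mu^{\mathsf T}\to\alpha C .
\end{equation}
These estimates are uniform in $M$. At the input layer, $b_1=\av{x\,s(x)}$ and $b_\mu=0$ for $\mu>1$. This starts the induction.

\emph{Conditional means.} By passing to almost surely convergent subsequences, it suffices to consider deterministic arrays such that
\[
M_1\to m,\qquad \sum_{\mu>1}M_\mu M_\mu^{\mathsf T}\to V,\qquad \max_{\mu>1}|M_\mu|\to0 .
\]
Lindeberg's theorem shows that $(x_1,h)$ converges in law to $(x_1,\,x_1\cdot m+\sigma Z)$, where $\sigma^2=\tr(CV)>0$. Hence $b_1\to\av{xf(x\cdot m/\sigma)}$.

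For $\mu>1$, we smooth the sign by setting $F(h)=f(h/\epsilon)$. The vector $(x_\mu)_{\mu>1}$ has covariance at most $\lambda I$, so Eq.~(\ref{eq:CS}) gives
\[
\sum_{\mu>1}\big|b_\mu-\E[x_\mu F(h)]\big|^2\le\lambda\,\E\big[(\sgn h-F(h))^2\big].
\]
The right-hand side tends to zero when $N\to\infty$ and then $\epsilon\to0$. The vector $x_\mu$ is centered and independent of $h-x_\mu\cdot M_\mu$. Taylor's formula therefore gives
\[
\E[x_\mu F(h)]=\E[F'(h)]\,CM_\mu+O_\epsilon(|M_\mu|^2).
\]
The squared errors have a vanishing sum, because $\sum_{\mu>1}|M_\mu|^4\to0$. Moreover, $\E[F'(h)]$ converges to $\av{f'(x\cdot m/\sigma_\epsilon)}/\sigma_\epsilon$, where $\sigma_\epsilon^2=\sigma^2+\epsilon^2$. This tends to $\chi$ as $\epsilon\to0$. We conclude that
\[
\sum_{\mu>1}|b_\mu-\chi CM_\mu|^2\to0 .
\]
Consequently $\max_{\mu>1}|b_\mu|\to0$ and $\sum_{\mu>1}b_\mu b_\mu^{\mathsf T}\to\chi^2CVC$. Together with Eq.~(\ref{eq:fluct}), this completes the induction. \qed

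\end{document}
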